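\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hp}{\mathbb{H}^{p}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the consistency of kernel biclustering in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel biclustering groups individuals and covariates at the same time by minimizing a quadratic risk in reproducing kernel Hilbert spaces. Matabuena, Vidal, Madrid Padilla and Sejdinovic used optimal transport to show that approximate minimizers of the empirical risk are consistent, almost surely and in expectation. This paper derives their theorem from the strong law of large numbers for real random variables. We round the data to finitely many points and compare the true and empirical masses of these points by their ratios. One chain of inequalities then traps both the empirical and the population risk. The proof needs no transport distance, weak convergence, compactness or concentration inequality, and it places no bound on the cluster centers. It also applies to unbounded kernels, including the linear and energy distance kernels.
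\end{abstract}

\section{Introduction}

In many clustering problems, notably in gene expression analysis, each group of individuals is distinguished by its own set of covariates. Biclustering methods search for the groups and the covariates together \cite{madeira}. Fraiman and Li \cite{fraiman} cast this task as the minimization of a risk of $k$-means type. Matabuena, Vidal, Madrid Padilla and Sejdinovic \cite{source} carried the formulation to reproducing kernel Hilbert spaces (RKHS), allowing covariates such as curves. Their main theorem \cite[Theorem 3]{source} says that the risk of an approximate empirical minimizer tends to the optimal population risk.

Results of this kind go back to Pollard \cite{pollard81} for $k$-means in Euclidean spaces and to P\"arna \cite{parna} in separable metric spaces. The usual proofs fall into two families. The first bounds the change in the square root of the risk by the $L_2$-Wasserstein distance between the true and empirical measures, and then shows that this distance vanishes \cite{pollard82,linder,biau}. Both \cite{fraiman} and \cite{source} take this route. Its second step rests on the almost sure weak convergence of empirical measures \cite{varadarajan}, on Skorokhod's representation theorem and, for the expectation, on a truncation of the transport cost.

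The second family restricts the centers and then proves a uniform law of large numbers. For bounded features this can be done with Rademacher or Gaussian averages and concentration, which also give rates \cite{biau,maurer}. Other options are bracketing, when the support is compact \cite{paul}, or weak convergence combined with Ranga Rao's theorem on equicontinuous families \cite{rao}. Some restriction is needed, because even with one cluster the difference between the empirical and true risks is in general unbounded as a function of the center. Bachem et al.\ \cite{bachem} avoid the restriction by allowing a multiplicative error, in finite dimension and under a fourth moment condition, using pseudo-dimension and chaining.

In this paper, we show that consistency can be proved without any of this machinery. On a finite set, the true mass of each point is eventually at most a factor close to one times its empirical mass. The same comparison then holds for the integrals of \emph{all} nonnegative functions on that set, however large they are and however they depend on the sample. Rounding the data to a finite set turns this remark into the theorem.

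The two underlying ideas are not new. Rounding to the first terms of a dense sequence is classical in quantization \cite{graf} and underlies the standard proof of the strong law in Banach spaces \cite{ledoux}. Comparing true and empirical measures through their rounded versions is a known way to bound Wasserstein distances \cite{canas,he}. The use of a multiplicative error to accommodate arbitrary centers appears in \cite{bachem}. Our contribution is to combine them into a direct proof.

\subsection{Outline of contributions}

\begin{enumerate}
\item We give a self-contained proof of \cite[Theorem 3]{source}. For the kernels of that paper, it uses only the scalar strong law, dominated convergence and the triangle inequality.
\item The statement in \cite{source} concerns the empirical risk of the minimizers, while Lemma 2 there concerns their population risk. We obtain both limits from the same chain of inequalities.
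\item With Fatou's lemma added at the end, the proof covers all continuous kernels with integrable diagonal. It therefore also yields \cite[Theorem 1]{fraiman}.
\end{enumerate}

\subsection{Notation}

Let $\mathbb{H}$ be a separable real Hilbert space, and let $X,X_1,X_2,\dots$ be independent random elements of $\Hp$ with common law $\mu$. We write $\mu_n$ for the empirical measure of $X_1,\dots,X_n$, and $\norm{h}_\nu=(\int h^2\,d\nu)^{1/2}$ for a real Borel function $h$ and a probability measure $\nu$. By the \emph{strong law} we mean Kolmogorov's theorem: for each fixed $\mu$-integrable real function $h$, $\int h\,d\mu_n\to\int h\,d\mu$ with probability one.

For a nonempty set of covariates $I\subseteq\{1,\dots,p\}$ and $x\in\Hp$, put $x(I)=(x^l)_{l\in I}$ and $\norm{x(I)}_I^2=|I|^{-1}\sum_{l\in I}\norm{x^l}_{\mathbb{H}}^2$. Each $I$ has a symmetric positive definite kernel $k^I$ on $\mathbb{H}^{|I|}$, with RKHS $\mathcal{H}^I$ and feature map $\phi_I(x)=k^I(\cdot,x(I))$. Our only assumption is that, for every $I$,
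\begin{equation}\label{eq:K}
k^I\text{ is continuous}\qquad\text{and}\qquad \mathbb{E}\,k^I\big(X(I),X(I)\big)<\infty .
\end{equation}
The kernels of \cite{source} have the form $k^I(u,v)=f(\norm{u-v}_I)$ with $f$ continuous. Their diagonal is the constant $f(0)$, so they satisfy \eqref{eq:K} for every $\mu$. When $\mathbb{E}\norm{X}^2<\infty$, so do the linear kernel and the energy distance kernel $\frac12(\norm{u}_I+\norm{v}_I-\norm{u-v}_I)$.

\subsection{Outline of the paper}

Section \ref{sec:prelim} recalls the biclustering risk, and Section \ref{sec:theory} states the theorem. Section \ref{sec:discussion} compares the argument with earlier ones and describes its scope. The complete proof is in Appendix \ref{sec:proofs}.

\section{Mathematical models}

\subsection{Preliminary models}\label{sec:prelim}

Fix a number of clusters $m\le p$. A biclustering is specified by a partition $\A=\{\I_1,\dots,\I_m\}$ of the covariates into nonempty sets and by centers $c(\I_j)\in\mathcal{H}^{\I_j}$. The distance from an individual $x$ to its closest center is
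\[
g_{\A,c}(x)=\min_{1\le j\le m}\norm{\phi_{\I_j}(x)-c(\I_j)}_{\mathcal{H}^{\I_j}} .
\]
Let $\G$ be the family of all these functions. The risk and the optimal risk under a probability measure $\nu$ are
\[
\W(\A,c,\nu)=\norm{g_{\A,c}}_\nu^2,\qquad \W^*(\nu)=\inf_{g\in\G}\norm{g}_\nu^2 .
\]

\subsection{Statistical Theory}\label{sec:theory}

Given numbers $\delta_n\ge0$, a data-dependent pair $(\A_n,c_n)$ is a \emph{$\delta_n$-minimizer} if\footnote{In \cite{source} the empirical risk is written as a minimum over partitions of the individuals. Sending each individual to a closest center shows that this minimum is $\W(\A,c,\mu_n)$. Forbidding empty groups could only increase it. At a $\delta_n$-minimizer in that convention, both versions lie in $[\W^*(\mu_n),\W^*(\mu_n)+\delta_n]$, so Theorem \ref{thm:main} covers that reading too.}
\begin{equation}\label{eq:min}
\W(\A_n,c_n,\mu_n)\le\W^*(\mu_n)+\delta_n .
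\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:K}, and let $(\A_n,c_n)$ satisfy \eqref{eq:min} with $\delta_n\to0$. Let $R_n$ denote either the empirical risk $\W(\A_n,c_n,\mu_n)$ or the population risk $\W(\A_n,c_n,\mu)$. In both cases:
\begin{enumerate}
\item $R_n\to\W^*(\mu)$ with probability one.
\item $\mathbb{E}(R_n)\to\W^*(\mu)$.
\end{enumerate}
\end{theorem}

As usual, the second statement presupposes that the minimizers are chosen so that $R_n$ is measurable. The empirical case with $k^I(u,v)=f(\norm{u-v}_I)$ is \cite[Theorem 3]{source}. The population case with $\mathbb{H}=\mathbb{R}$ and the linear kernels associated with $\norm{\cdot}_I$ is \cite[Theorem 1]{fraiman}.

\section{Discussion and future work}\label{sec:discussion}

In the proof of almost sure convergence, randomness enters once for each accuracy level, through the strong law for finitely many fixed functions. The transport proof also starts from the strong law, but passes through weak convergence, an almost sure representation and convergence in Wasserstein distance before it reaches the risk. Here those three stages are replaced by a termwise comparison of two finite sums.

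Comparing masses by ratios is also what shortens the argument relative to a direct proof of a uniform law. A difference of masses has to be multiplied by a bound on the loss, which requires first confining the candidate solutions. A ratio requires only that the loss be nonnegative. We need the comparison in just one direction, since the other direction follows by testing against one fixed, nearly optimal biclustering.

The proof never uses that the sets $\I_j$ are disjoint, so it applies unchanged to overlapping groups of covariates. Independence enters only through the strong law, so by Birkhoff's theorem the result also holds for stationary ergodic data.

Like the original theorem, Theorem \ref{thm:main} gives no rate and concerns approximate global minimizers with fixed kernels. It does not assert that the alternating algorithm of \cite{source} finds such minimizers. Conditions under which it does would be a natural subject for further work.

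\appendix
\section{Mathematical Proofs}\label{sec:proofs}

Taking maxima over the finitely many nonempty $I\subseteq\{1,\dots,p\}$, define
\[
\kappa(x)=\max_I\norm{\phi_I(x)}_{\mathcal{H}^I},\qquad
d(x,y)=\max_I\norm{\phi_I(x)-\phi_I(y)}_{\mathcal{H}^I}.
\]
Since $\langle\phi_I(x),\phi_I(y)\rangle=k^I(x(I),y(I))$, assumption \eqref{eq:K} shows that $\kappa$ and $d$ are continuous and that $\norm{\kappa}_\mu<\infty$. By the triangle inequality,
\begin{equation}\label{eq:lip}
|g(x)-g(y)|\le d(x,y)\le\kappa(x)+\kappa(y)\qquad\text{for all }g\in\G .
\end{equation}
In particular, every $g\in\G$ is continuous and has $\norm{g}_\mu<\infty$.

\begin{lemma}\label{lem:round}
For every $\eps>0$ there are a Borel map $q:\Hp\to\Hp$ with finite range and a Borel function $e$ with $\norm{e}_\mu<\eps$ such that $|g-g\circ q|\le e$ for all $g\in\G$.
\end{lemma}

\begin{proof}
Let $a_1,a_2,\dots$ be dense in $\Hp$, and put $e_N(x)=\min_{r\le N}d(x,a_r)$. As $d$ is continuous and $d(x,x)=0$, we have $e_N\to0$ pointwise. Also $e_N\le\kappa+\kappa(a_1)$, so dominated convergence gives an $N$ with $\norm{e_N}_\mu<\eps$. Take $e=e_N$, let $q(x)$ be the first of $a_1,\dots,a_N$ that attains the minimum, and apply \eqref{eq:lip}.
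\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $g_n=g_{\A_n,c_n}$ and $w=\W^*(\mu)^{1/2}$.

\medskip\noindent\emph{Part 1.} Fix $\eps>0$. Take $q$ and $e$ from Lemma \ref{lem:round}, and choose $g^*\in\G$ with $\norm{g^*}_\mu<w+\eps$. None of these depends on the sample. Apply the strong law to $e^2$, to $(g^*)^2$, and to the indicators of the finitely many sets $\{q=a\}$, where $a$ runs over the range of $q$. With probability one, for all large $n$ and all such $a$,
\begin{equation}\label{eq:slln}
\norm{e}_{\mu_n}\le\eps,\qquad
\norm{g^*}_{\mu_n}^2+\delta_n\le(w+\eps)^2,\qquad
\mu(q=a)\le(1+\eps)^2\mu_n(q=a),
\end{equation}
the last inequality being trivial when $\mu(q=a)=0$.

The second inequality and \eqref{eq:min} give $\norm{g_n}_{\mu_n}\le w+\eps$. Multiplying the third by $g_n(a)^2$ and summing over $a$ gives $\norm{g_n\circ q}_\mu\le(1+\eps)\norm{g_n\circ q}_{\mu_n}$. Moreover, $g_n$ and $g_n\circ q$ are within $\eps$ of each other in both $L^2(\mu)$ and $L^2(\mu_n)$, because $|g_n-g_n\circ q|\le e$. Hence
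\begin{align*}
w\le\norm{g_n}_\mu
&\le\norm{g_n\circ q}_\mu+\eps\\
&\le(1+\eps)\norm{g_n\circ q}_{\mu_n}+\eps\\
&\le(1+\eps)\big(\norm{g_n}_{\mu_n}+\eps\big)+\eps
\;\le\;(1+\eps)(w+2\eps)+\eps .
\end{align*}
With probability one, this chain holds eventually for each of $\eps=1,\frac12,\frac13,\dots$. Its right end tends to $w$ as $\eps\to0$. Thus $\norm{g_n}_\mu\to w$ and $\norm{g_n}_{\mu_n}\to w$, and squaring proves Part 1.

\medskip\noindent\emph{Part 2.} Comparison with zero centers in \eqref{eq:min} gives $\norm{g_n}_{\mu_n}^2\le\norm{\kappa}_{\mu_n}^2+\delta_n$. By \eqref{eq:lip},
\[
g_n(x)^2\le3\big(g_n(y)^2+\kappa(x)^2+\kappa(y)^2\big).
\]
Integrating with respect to $d\mu(x)\,d\mu_n(y)$ bounds the population risk as well. So, for either choice of $R_n$,
\[
0\le R_n\le Z_n:=3\norm{\kappa}_\mu^2+6\norm{\kappa}_{\mu_n}^2+3\delta_n .
\]
For the kernels of \cite{source}, $Z_n=9f(0)+3\delta_n$ is a bounded sequence of constants, and Part 2 follows from Part 1 by dominated convergence.

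For general kernels, put $z=9\norm{\kappa}_\mu^2$. Then $\mathbb{E}(Z_n)=z+3\delta_n\to z$, and $Z_n\to z$ almost surely by the strong law. Fatou's lemma, applied to $R_n$ and to $Z_n-R_n$, gives $\liminf\mathbb{E}(R_n)\ge w^2$ and $z-\limsup\mathbb{E}(R_n)\ge z-w^2$. Therefore $\mathbb{E}(R_n)\to w^2$.
\end{proof}

\end{document}
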